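# Prescribing the Inherent Structures of 2-layer RBMs: a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Anand and Bhattacharyya measure a layered Restricted Boltzmann Machine (RBM) by its *inherent structures*, the visible vectors that extend to local minima of the energy. They argue that a second hidden layer saves parameters. We determine the saving when the inherent structures must be a prescribed set of $k$ vectors in $\{0,1\}^n$. Every such set is realized exactly by two hidden layers of width $O(n+(kn)^{1/3})$. For almost every set with $n^2\le k\le 2^{n/4}$, one hidden layer requires $\Theta(k)$ parameters, two layers require $\Theta((kn)^{2/3})$, and further layers gain at most a constant factor. Width $\Theta(2^{n/3})$ is necessary and sufficient for two layers to realize all nonempty subsets of the cube. If the same vectors are instead to be the modes of the visible distribution, the optimum over all depths is $\Theta(k)$.

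## 1 Introduction

Inherent structures [2] were brought to the design of RBMs in [1]. That paper defines the Inherent Structure Capacity (**ISC**) as the exponential growth rate of their expected number. Under Gaussian weights and zero biases, the ISC of a single layer saturates at $\log_2 1.5$. For two layers, [1] derives an upper estimate. On the assumption that this estimate is nearly attained, it concludes that *lean* networks, with $O(n)$ units per layer, can replace much wider ones. It also proposes to size a network for a target with $k$ modes by the rule $\frac1n\log_2k\le\mathbf{ISC}$.

A target specifies where its modes lie, as well as how many there are. We therefore ask how many parameters it takes to place the inherent structures at $k$ given vectors and nowhere else. How much does a second layer save? Can a third save more?

Our contributions are the following.

1. We construct, for **every** set of $k$ vectors, a two-layer RBM of width $O(n+(kn)^{1/3})$ with exactly $k$ local minima, one above each vector (Theorem 2).
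2. We prove a matching lower bound for arbitrary depth, widths and real weights (Theorem 3).
3. We show that one layer typically requires $\Theta(k)$ parameters (Theorem 1). Layering thus saves a factor $\Theta(k^{1/3}/n^{2/3})$, which is exponential in $n$ when $k$ is.
4. We show that prescribing the modes of the visible distribution typically requires $\Theta(k)$ parameters at the best depth (Theorem 4). The two notions of mode that [1] identifies therefore have different complexities.

## 2 Model Definition and Notations

The family $\mathbf{RBM}_{n,m_1,\dots,m_L}$ has layers $h^l\in\{0,1\}^{m_l}$, where $h^0=v$ and $m_0=n$. Its energy is

$$E=-\sum_{l=0}^L b_l^{T}h^l-\sum_{l=1}^L (h^{l-1})^{T}W_l\,h^l ,$$

and a state has probability proportional to $e^{-E}$. The parameters $\theta=(b_l,W_l)$ are arbitrary reals. As in [1], adjacent layers are fully connected. The number of weights is

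$$D=\sum_{l=1}^L m_{l-1}m_l .$$

The graph is connected, so there are at most $D+1$ units, and hence at most $D+1$ biases.

The *field* of a unit is the energy with that unit off minus the energy with it on. We write $d_H$ for Hamming distance, $|z|$ for the number of ones in $z$, and $\operatorname{val}(z)=\sum_i2^{i-1}z_i$.

**Definition 1 (Inherent Structures).** A state is *one-flip stable* if all units that are on have positive field and all units that are off have negative field. The set of visible parts of such states is $\mathcal I(\theta)$. We say that $\theta$ *realizes* $\mathcal K$ if $\mathcal I(\theta)=\mathcal K$.

In this notation, $\mathbf{ISC}=\frac1n\log_2\mathbb E|\mathcal I(\theta)|$. For $L=1$, barring ties, $\mathcal I(\theta)$ is the set of perfectly reconstructible vectors [1, Lemma 1].

**Definition 2 (Modes).** $\mathcal M(\theta)$ is the set of $v$ whose marginal probability exceeds that of every $v'$ with $d_H(v,v')=1$.

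## 3 Problem Statement

Given $\mathcal K\subseteq\{0,1\}^n$ with $|\mathcal K|=k\ge1$, we seek the least $D$ for which some network has $\mathcal I(\theta)=\mathcal K$. We ask the same for $\mathcal M(\theta)=\mathcal K$. The answers are expressed through

$$B=k\log_2(2^{n+1}/k).$$

For $k\le2^{n-1}$, this is the number of bits needed to specify $\mathcal K$, up to a constant factor. For $k\le 2^{n/2}$ it is $\Theta(kn)$.

A statement holds for *almost every* $k$-set if the fraction of exceptions tends to zero as $n\to\infty$. For $k\le2^{n/4}$, almost every $k$-set has minimum distance at least two, as required of the targets in [1, Section 3]. All implied constants are absolute.

### 3.1 Related Work

Le Roux and Bengio [3] fit $k$ vectors with about one hidden unit each, that is, with order $kn$ weights. The memories of [5] have the same cost. Montúfar and Morton [4] ask which sets can be the modes or the perfectly reconstructible vectors of an RBM of given size, and relate these sets to hyperplane arrangements. The limitations of shallow Boltzmann machines proved in [6, 7] concern particular targets, and assume bounded weights or complexity conjectures. Our separation concerns stable states, is unconditional, and holds for almost every target.

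Symmetric networks can simulate threshold circuits [13, 14], but simulation cannot give our bound. A feedforward threshold circuit on $n$ inputs holds only $O(n)$ bits per weight [10]. It needs order $\sqrt{2^n/n}$ gates for a general Boolean function [8, 9], whereas we use $O(2^{n/3})$ units. ReLU networks can memorize with fewer parameters than data points by unpacking long weights, at the price of growing depth [11, 12]. We borrow the idea of packing data into long weights. Depth is unnecessary here because a stable state can contain the unpacked bits, and the network only has to verify them.

We also use the following known devices:

- separated weight scales to suppress feedback [13, 14];
- pairs of threshold units that isolate the points of a hyperplane [15];
- tables indexed by two one-hot vectors [17];
- the storage of logarithmically many bits per weight through comparisons [8, 9, 16].

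## 4 Inherent structures of layered RBMs

We begin by counting the sets that an architecture can realize.

**Definition 3 (Set Capacity).** $\mathcal S(n,m_1,\dots,m_L)$ is the base-two logarithm of the number of distinct sets $\mathcal I(\theta)$, as $\theta$ varies.

A unit with $d$ neighbours can implement $2^{\Theta(d^2)}$ threshold functions. Counting units separately therefore gives only $\mathcal S=O(D^2)$. The next lemma does better, because in a stable state a wide layer is determined by its narrow neighbours.

**Lemma 1.** *Let $w=\max_l\min(m_{l-1},m_l)$. Then $\mathcal S(n,m_1,\dots,m_L)\le20Dw$. In particular, $\mathcal S\le20D^{3/2}$ at every depth, and $\mathcal S\le20nD$ when $L=1$.*

*Proof.* See Supplementary material. ∎

Our constructions of inherent structures rest on a network whose stable states are the solutions of given equations. It has an *address* $a\in\{0,1\}^s$, with $s\ge1$, which selects an equation for a vector $u\in\{0,1\}^d$. Let $\iota(u)$ denote the last $t$ coordinates of $u$.

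**Lemma 2.** *For each nonzero $\alpha\in\{0,1\}^s$, let*

$$\ell_\alpha(u)=\lambda_\alpha(u)+T_\alpha(\iota(u)),$$

*where $\lambda_\alpha$ is affine with integer coefficients and $T_\alpha:\{0,1\}^t\to\mathbb Z$ is arbitrary. There is a bipartite network with the following properties.*

1. *One side consists of $a$, $u$ and $2^t$ further units. The further units can be omitted if all $T_\alpha$ vanish.*
2. *The other side has $d+2(2^s-1)$ units.*
3. *No field is ever zero.*
4. *Projection to $(a,u)$ maps the one-flip stable states bijectively onto*

$$\{(0,0)\}\cup\{(\alpha,u):\alpha\ne0,\ \ell_\alpha(u)=0\}.$$

*Proof.* See Supplementary material. ∎

Two comparator units test $\ell_\alpha\ge0$ and $\ell_\alpha\le0$, and the address is stable only if both support it. The vector $u$ is held in place only while the address is nonzero. This excludes spurious states.

## 5 Capacity of $\mathbf{RBM}_{n,m}$ and need for more layers

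**Theorem 1 (One hidden layer).**

1. *For $k\le2^{n-1}$, almost every $k$-set needs more than $B/(90n)$ weights to be realized with one hidden layer.*
2. *For $n^2\le k\le2^{n/4}$, almost every $k$-set is realized with one hidden layer of at most $128k/n+2n$ units.*

*Proof.* See Supplementary material. ∎

In the range of part 2, the optimal number of weights is therefore $\Theta(k)$. This improves on one unit per vector by a factor of order $n$. It also exhausts what one layer can do, since each weight already carries the order $n$ bits that Lemma 1 allows. To go further, we need two adjacent layers that are both wider than the visible layer.

## 6 Capacity of the two-layer RBM architecture

### 6.1 Computing the set capacity

**Theorem 2 (Two hidden layers).** *Let $\mathcal K\subseteq\{0,1\}^n$ be any set of $k\ge1$ vectors. Suppose that an integer $N\ge n$ satisfies*

$$\min(m_1,m_2)\ge30N,\qquad m_1m_2N\ge768B.$$

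*Then some member of $\mathbf{RBM}_{n,m_1,m_2}$ realizes $\mathcal K$ and has exactly $k$ one-flip stable states. Its parameters are integers of $O(N)$ bits.*

*Proof.* See Supplementary material. ∎

The proof cuts a description of $\mathcal K$ into words of $O(N)$ bits and stores each word in a pair of weights. A nonzero stable state holds the location of a word, a copy of that word, and a pointer to the place where the word lists $v$. One linear equation verifies all of this.

Together with Lemma 1, the theorem determines the set capacity.

**Corollary 1 (Capacity formula).** *For $n\ge2$ and $m_1,m_2\ge30n$,*

$$\mathcal S(n,m_1,m_2)=\Theta\big(\min\{2^n,\ m_1m_2\min(m_1,m_2)\}\big).$$

*Proof.* See Supplementary material. ∎

### 6.2 Design under a budget on parameters

For a fixed product $m_1m_2$, the expression in Corollary 1 is largest when the layers are balanced. Up to constants, this agrees with the allocation $m_1=n+m_2$ recommended in [1]. The balanced two-layer network is in fact optimal among networks of all depths.

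**Theorem 3 (Cube-root law).**

1. *Every nonempty $k$-set is realized by two hidden layers of width $\max\{30n,\lceil36B^{1/3}\rceil\}$.*
2. *For $k\le2^{n-1}$, all but a fraction $2^{-B/4}$ of the $k$-sets need more than $B^{2/3}/20$ weights, whatever the depth and widths.*

*Hence, for $n^2\le k\le2^{n-1}$, the optimal number of weights is $\Theta(B^{2/3})$, both in the worst case and for almost every set.*

*Proof.* See Supplementary material. ∎

We always have $B\le2^{n+1}$, and $B=2^n$ at $k=2^{n-1}$. So two layers realize all nonempty subsets of the cube at width $\Theta(2^{n/3})$, and at no smaller order. They use $\Theta(2^{2n/3})$ weights, while one layer needs $\Omega(2^n/n)$.

**Corollary 2 (Lean networks).** *For $n\ge2$, the family $\mathbf{RBM}_{n,30n,30n}$ realizes every nonempty set of at most $n^2$ vectors. If $k/n^2\to\infty$ and $k\le2^{n-1}$, then almost no $k$-set is realized with $O(n^2)$ weights, at any depth.*

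*Proof.* For $k\le n^2$ we have $B\le n^3$, so Theorem 2 applies with $N=n$. In the second case $B/n^3\to\infty$, and Theorem 3 applies. ∎

Thus a lean network, which can have exponentially many inherent structures, has room for only $\Theta(n^2)$ arbitrarily chosen ones.

**Remark.** The saving is in units and parameters, and it requires long weights. For $k\ge n^2$, the balanced construction uses $O(B^{1/3})$ bits per parameter and $O(B)$ bits in all. For $k\le2^{n-1}$, no encoding of all $k$-sets is shorter by more than a constant factor.

## 7 Modes of the marginal distribution

The analysis in [1] assumes that the modes of the joint and marginal distributions agree. The next theorem shows that, for $k\gg n^2$, the two are not equally expensive to prescribe.

**Theorem 4 (Prescribed modes).**

1. *For $k\le2^{n-1}$ and almost every $k$-set $\mathcal K$, every network with $\mathcal M(\theta)=\mathcal K$ has more than $B/(90n)$ weights, whatever its depth.*
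2. *For $n^2\le k\le2^{n/4}$, almost every $k$-set equals $\mathcal M(\theta)$ for a two-layer network of width $O(\sqrt k)$.*

*Proof.* See Supplementary material. ∎

**Table 1.** Least number of weights for almost every $k$-set, $n^2\le k\le2^{n/4}$.

| Requirement | One hidden layer | Two hidden layers | Best over all depths |
|---|---|---|---|
| $\mathcal I(\theta)=\mathcal K$ | $\Theta(k)$ | $\Theta((kn)^{2/3})$ | $\Theta((kn)^{2/3})$ |
| $\mathcal M(\theta)=\mathcal K$ | $\Omega(k)$ | $\Theta(k)$ | $\Theta(k)$ |

The lower bounds in the table do not depend on exact equality. They persist if $\mathcal I(\theta)$ or $\mathcal M(\theta)$ need only contain $\mathcal K$ and have at most $2^{n/2}$ elements (see Fact 3).

## 8 Conclusion

For prescribed inherent structures, the second layer advocated in [1] reduces the number of parameters from $k$ to $(kn)^{2/3}$, and no deeper architecture improves this order. For prescribed modes of the visible distribution, order $k$ remains necessary.

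Our results concern representation only, and make no claim about training or basins of attraction. We have not determined the order of the lower-left entry of Table 1, nor whether part 2 of Theorem 1 extends to every set.

# Supplementary material

## A Preliminary Facts and Notations

Sign patterns take values in $\{-,0,+\}$. "Stable" means one-flip stable.

**Fact 1.** *Affine functions of $d$ variables have at most $(2P+1)^{d+1}$ sign patterns on $P$ given points.*

The patterns are the faces of an arrangement of $P$ hyperplanes in $\mathbb R^{d+1}$. Let $f(P,q)$ be the largest number of faces in dimension $q$. A new hyperplane splits only faces that it meets, each into at most three. Hence $f(P,q)\le f(P-1,q)+2f(P-1,q-1)$. Since $f(0,q)=f(P,0)=1$, induction gives $f(P,q)\le(2P+1)^q$.

**Fact 2 (Merging equations).** *Let $\phi_1,\dots,\phi_J$ be integer-valued functions. Let the positive integer $A_j$ exceed $|\phi_j|$ wherever $\phi_1,\dots,\phi_{j-1}$ vanish. Then $\sum_jA_1\cdots A_{j-1}\phi_j$ vanishes exactly where all the $\phi_j$ do.*

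If the sum vanishes, then $A_1$ divides $\phi_1$, so $\phi_1=0$. Divide by $A_1$ and repeat.

**Fact 3 (Counting).** *Let $k\le2^{n-1}$. A family of at most $2^{B/4}$ sets includes at most a fraction $2^{-B/4}$ of the $k$-sets. Also, for given $n$, at most $2^D$ architectures have at most $D$ weights.*

The first claim follows from $\binom{2^n}{k}\ge(2^n/k)^k\ge2^{B/2}$. The second holds because the hidden widths are positive integers with sum at most $D$.

For $k\ge2$, the first claim also holds with "includes" replaced by "covers by sets of size at most $2^{n/2}$". Indeed, such a set contains a random $k$-set with probability at most $2^{-kn/2}\le2^{-B/2}$.

**Fact 4 (Normalization).** Substituting $1-v_i$ for $v_i$ preserves each family of energies, up to an additive constant. We may therefore assume $0\in\mathcal K$.

For $k\le2^{n/4}$, a sample of $k$ independent uniform vectors has no repetition with probability $1-o(1)$. Translate it by its first vector. For statements about almost every set, we may thus take $\mathcal K$ to consist of $0$ and $k-1$ independent uniform vectors.

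**Fact 5 (Odlyzko [18]).** *Choose $p\le q-10q/\log q$ independent uniform vectors in $\{\pm1\}^q$. The probability that their real span contains a $\pm1$ vector other than the chosen ones and their negatives is $4\binom p3(3/4)^q+O((7/10)^q)$, uniformly in $p$.*

**Fact 6 (Warren; Pollack and Roy; see [19, Theorem 6.2.1]).** *For $M\ge p\ge2$, any $M$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(50\Delta M/p)^p$ sign patterns.*

## B Proof of Lemma 1

Call a layer *narrow* if it has at most $w$ units, and *wide* otherwise. No two wide layers are adjacent. We record information about $\theta$ in two rounds.

In the first round, for each unit of a wide layer, record the sign of its field on every configuration of the adjacent layers. There are at most $2^{2w}$ such configurations.

Call a state *admissible* if all units of wide layers satisfy their stability conditions. The first round determines the admissible states. In such a state, each wide layer is a known function of its narrow neighbours.

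Now take a unit in a narrow layer $l$. In an admissible state, its input $(h^{l-1},h^{l+1})$ is determined by at most three narrow layers: layer $l$, one of $l-1,l-2$, and one of $l+1,l+2$. The input therefore lies in a list of at most $2^{3w}$ vectors, and this list depends only on the first round. In the second round, record the sign of the unit's field on its list.

The two rounds determine all stable states. By Fact 1, a unit of degree $d$ has at most $2^{(3w+2)(d+1)}$ possible records, given the records of any earlier round. The numbers $d+1$ sum to at most $3D+1$. Hence

$$\mathcal S\le(3w+2)(3D+1)\le20Dw.$$

Finally, $w^2\le D$ always, and $w\le n$ when $L=1$. ∎

## C Proof of Lemma 2

The first side consists of $a$, $u$ and *decoders* $x_\beta$ for $\beta\in\{0,1\}^t$. The second consists of *latches* $c\in\{0,1\}^d$ and *comparators* $g_\alpha^\pm$ for $\alpha\ne0$. Put

$$\hat\ell_\alpha(u,x)=\lambda_\alpha(u)+\sum_\beta T_\alpha(\beta)x_\beta .$$

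Choose an integer $R\ge1+\max|\hat\ell_\alpha|$, where the maximum is over all $\alpha$ and all binary $u,x$. Every coefficient of $\hat\ell_\alpha$ is then at most $2R$ in absolute value. Set

$$\delta=\frac1{4d},\qquad\eta=\frac{\delta}{2^{t+2}},\qquad\varepsilon=\frac{\eta}{2^{s+4}R},$$

and define

$$\begin{aligned}-E={}&\sum_{\alpha\ne0}\sum_{\pm}g_\alpha^\pm\Big[-d_H(a,\alpha)+\varepsilon\big(\tfrac12\pm\hat\ell_\alpha(u,x)\big)\Big]-\tfrac32|a|\\&+\delta\sum_{i=1}^d\Big[c_i\big(su_i+|a|-s-\tfrac12\big)-\tfrac12u_i\Big]\\&+\eta\sum_\beta x_\beta\Big[\tfrac12-d_H(\iota(c),\beta)\Big].\end{aligned}$$

Distance to a fixed vector is affine on the cube, so this is the energy of a bipartite network.

The field of $g_\alpha^\pm$ is the bracket multiplying it. Since $\varepsilon R<1$ and $\hat\ell_\alpha$ is an integer, this field is nonzero. It is positive exactly when $a=\alpha$ and $\pm\hat\ell_\alpha\ge0$.

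In every state, the other fields are as follows.

| Unit | Main term | Remainder at most | Field is positive exactly when |
|---|---|---|---|
| $a_j$ | $\sum_\alpha(2\alpha_j-1)(g_\alpha^++g_\alpha^-)-\frac32$ | $\delta d=\frac14$ | the sum is at least $2$ |
| $c_i$ | $\delta(su_i+\lvert a\rvert-s-\frac12)$ | $2^t\eta=\frac\delta4$ | $u_i=1$ and $a\ne0$ |
| $u_i$ | $\delta(sc_i-\frac12)$ | $2^{s+2}R\varepsilon=\frac\eta4$ | $c_i=1$ |
| $x_\beta$ | $\eta(\frac12-d_H(\iota(c),\beta))$ | $2^{s+2}R\varepsilon=\frac\eta4$ | $\iota(c)=\beta$ |

In each row the main term exceeds the remainder in absolute value. This justifies the last column and shows that no field vanishes.

Consider a stable state. The last two rows give $c=u$ and make $x$ the indicator of $\iota(u)$. Thus $\hat\ell_\alpha(u,x)=\ell_\alpha(u)$, and $(a,u)$ determines the entire state. There are two cases.

**Case 1: $a=0$.** All latches and comparators are off, so $u=0$. The resulting state satisfies every stability condition.

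**Case 2: $a=\alpha\ne0$.** The latches are stable for any $u$, and only the comparators $g_\alpha^\pm$ can be on. Address units with $\alpha_j=0$ are therefore stable. There is at least one unit with $\alpha_j=1$, and such units are stable exactly when both comparators are on. This happens exactly when $\ell_\alpha(u)=0$.

If all $T_\alpha$ vanish, the same argument applies with the decoders deleted. ∎

## D Proof of Theorem 1

**Part 1.** By Lemma 1 and Fact 3, single-layer networks with at most $D$ weights realize at most $2^{21nD}$ sets. For $D=B/(90n)$ this is at most $2^{B/4}$. Fact 3 gives the claim.

**Part 2.** Use Fact 4. Choose $s$ with $32k/n\le2^s<64k/n$. For large $n$ we have $1\le s\le n/4$. Write $v=(a,u)$, where $a$ consists of the first $s$ bits, and sort the random vectors into buckets according to $a$.

The size of a bucket is binomial with mean at most $n/32$. By the Chernoff bound, the probability that some bucket has at least $n/4$ vectors is at most $2^{n/4}(e/8)^{n/4}=o(1)$.

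Condition on the addresses, with every bucket smaller than $n/4$. The suffixes $u$ remain independent and uniform. Write each in $\pm1$ notation, prepend a $1$, and multiply by an independent random sign. This gives uniform vectors in dimension $n-s+1\ge3n/4$.

If the affine hull of the suffixes in a bucket contains a further cube point, then the span of the corresponding vectors contains a further $\pm1$ vector. By Fact 5, the probability that this occurs in some bucket is

$$O\big(2^{n/4}n^3(3/4)^{3n/4}\big)=O\big(n^3(27/32)^{n/4}\big)=o(1).$$

Outside this event, each nonempty bucket is the set of binary solutions of a system of integer affine equations. Merge the system into one equation $\ell_\alpha(u)=0$ by Fact 2. For an empty bucket take $\ell_\alpha=1$.

Lemma 2, without decoders, gives a single-layer RBM. Its inherent structures are $0$ and the members of $\mathcal K$ with nonzero address.

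Fewer than $n/4$ vectors $z\in\mathcal K$ remain. For each, add a hidden unit with field $\Lambda(\frac12-d_H(v,z))$, as in [3]. In a stable state this unit is off unless $v=z$. For large $\Lambda$, it makes $z$ an inherent structure.

The number of hidden units is at most $n+2^{s+1}+n/4\le128k/n+2n$. ∎

## E Proof of Theorem 2

Assume $0\in\mathcal K$ (Fact 4), and identify vectors with integers through $\operatorname{val}$.

**Step 1: Words.** Put $b=\lceil\log_2(2^n/k)\rceil$. Then $0\le b\le n$ and $k(b+2)\le3B$.

Add to $\mathcal K$ all multiples of $2^b$ in $[0,2^n)$, and list the resulting numbers as $0=z_0<z_1<\cdots$. There are at most $2k$ of them, and consecutive ones differ by at most $2^b$. For $i\ge1$, the *record* of $z_i$ consists of the gap $z_i-z_{i-1}$, written with $b+1$ bits, and a flag that equals $1$ exactly when $z_i\in\mathcal K$.

Put $r=\lceil N/(b+2)\rceil$. Group consecutive records into *words*

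$$Y=(y_0;\ y_1,f_1;\ \dots;\ y_r,f_r).$$

Here $y_j$ and $f_j$ are the gaps and flags, and $y_0$ is the $n$-bit number that precedes the word's first record in the list. Pad the last word with zeros. The numbers

$$\operatorname{val}(y_0)+\operatorname{val}(y_1)+\dots+\operatorname{val}(y_j),\qquad f_j=1,\tag{1}$$

taken over all words, list each element of $\mathcal K\setminus\{0\}$ exactly once. The number of words is at most

$$\frac{2k}{r}+1\le\frac{6B}{N}+1\le\frac{m_1m_2}{128}+1\le\frac{m_1m_2}{64}.$$

It is also at most $2^n$.

**Step 2: The table.** Set

$$s=\min\{\lfloor\log_2(m_1/4)\rfloor,\ n+1\},\qquad t=\min\{\lfloor\log_2(m_2/2)\rfloor,\ n+1\}.$$

There are $(2^s-1)2^t$ cells $(\alpha,\beta)$ with $0\ne\alpha\in\{0,1\}^s$ and $\beta\in\{0,1\}^t$. If $s$ or $t$ equals $n+1$, this number is at least $2^n$. Otherwise it is at least $(m_1/16)(m_2/4)$.

In either case, each word can be given its own cell. Fill the other cells with the zero word, and write $Y_{\alpha,\beta}$ for the content of a cell.

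**Step 3: Equations.** Let $u$ consist of the following binary variables:

- the visible vector $v$;
- a word $Y$;
- a pointer $e\in\{0,1\}^r$ and slack variables $e'\in\{0,1\}^r$;
- vectors $p_j,p_j'\in\{0,1\}^{b+1}$ for $1\le j\le r$;
- the $t$ bits $\iota(u)$.

For the address $\alpha$, impose the equations

$$\begin{aligned}
&\text{(a)}\quad\textstyle\sum_je_j=1,\\
&\text{(b)}\quad f_j=e_j+e_j'&&(1\le j\le r),\\
&\text{(c)}\quad y_{j,i}+\textstyle\sum_{j'\ge j}e_{j'}=2p_{j,i}+p'_{j,i}&&(1\le j\le r,\ 1\le i\le b+1),\\
&\text{(d)}\quad\operatorname{val}(v)=\operatorname{val}(y_0)+\textstyle\sum_j\operatorname{val}(p_j),\\
&\text{(e)}\quad\operatorname{val}(Y)=\operatorname{val}(Y_{\alpha,\iota(u)}).
\end{aligned}$$

Equation (e) makes $Y$ the word in cell $(\alpha,\iota(u))$. Equation (a) selects one position $j^*$. Equations (b) are solvable exactly when $f_{j^*}=1$, and then they determine $e'$.

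Equations (c) determine all $p_j$ and $p_j'$. They give $p_j=y_j$ for $j\le j^*$ and $p_j=0$ for $j>j^*$. Equation (d) then says that $v$ is the number (1) at position $j^*$.

Consequently, $(\alpha,u)\mapsto v$ is a bijection from the solutions onto $\mathcal K\setminus\{0\}$.

**Step 4: The network.** Merge (a)–(e), in that order, by Fact 2. The result has the form $\lambda(u)+T_\alpha(\iota(u))=0$, so Lemma 2 applies. The resulting network has exactly $k$ stable states, and their $v$-parts are the elements of $\mathcal K$.

Take the latches and comparators as layer 1. Take all units on the other side, except $v$, as layer 2. Since $r(b+2)\le N+n+1$,

$$d=2n+t+3r(b+2)\le6n+3N+4\le13N.$$

Layer 1 therefore uses at most $13N+m_1/2\le m_1$ units. Layer 2 uses $d-n+s+2^t\le14N+m_2/2\le m_2$ units. Give each unused unit zero weights and bias $-1$.

**Step 5: Precision.** In Fact 2 we may take $A_j=r+1$ for (a), $A_j=4$ for each of the $O(N)$ equations (b) and (c), and $A_j=2^{O(N)}$ for (d). Also $s,t\le N+1$. Hence we can take $R=2^{O(N)}$ in Section C. Multiplying the energy by $2/\varepsilon$ makes all parameters integers of $O(N)$ bits. ∎

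## F Proofs of Corollary 1 and Theorem 3

Let $m_1,m_2\ge30n$. Then $w=\min(m_1,m_2)$, and the integer $N=\lfloor w/30\rfloor$ satisfies $N\ge n$ and $N\ge w/60$. Since $60\cdot768\le36^3$, Theorem 2 applies whenever

$$m_1m_2w\ge36^3B.\tag{2}$$

**Corollary 1.** We have $D\le2m_1m_2$, so Lemma 1 gives $\mathcal S\le40m_1m_2w$. Trivially, $\mathcal S\le2^n$.

For the lower bound, note that (2) holds at $k=1$ when $n\ge2$. Take the largest $k\le2^{n-1}$ for which it holds. All $k$-sets are realized, so $\mathcal S\ge\log_2\binom{2^n}k\ge B/2$. If $k=2^{n-1}$, then $B=2^n$. Otherwise, since passing from $k$ to $k+1$ at most doubles $B$, maximality gives $B\ge m_1m_2w/(2\cdot36^3)$. ∎

**Theorem 3.** Part 1 follows from (2).

By Lemma 1 and Fact 3, all networks with at most $D$ weights together realize at most $2^{21D^{3/2}}$ sets. For $D=B^{2/3}/20$ this is at most $2^{B/4}$, because $20^{3/2}>84$. Fact 3 gives part 2.

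For $n^2\le k\le2^{n-1}$ we have $B=\Omega(n^3)$. The network of part 1 then has $O(B^{2/3})$ weights. ∎

## G Proof of Theorem 4

### G.1 Lower bound

Fix an architecture with at most $D$ weights. It has $p\le3D$ parameters. The unnormalized marginal $\sum_he^{-E(v,h)}$ is a polynomial of degree at most $p$ in the exponentials of these parameters.

The set $\mathcal M(\theta)$ is determined by the signs of the $M=n2^{n-1}$ differences of these polynomials along edges of the cube. There are at most $(50M)^p\le2^{21nD}$ sign patterns. This follows from Fact 6 if $M\ge p$, and from the trivial bound $3^M$ otherwise.

Summing over architectures gives at most $2^{22nD}$ sets. Take $D=B/(90n)$ and apply Fact 3.

### G.2 Upper bound

We first define a function $F$ with the required local maxima. We then express it as a maximum of a quadratic polynomial over $O(\sqrt k)$ auxiliary variables, and turn that polynomial into a network.

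**Step 1: The landscape.** Use Fact 4, and put $s=\lceil3\log_2k\rceil$, which is less than $n$ for large $n$. Write $v=(p,y)$ with $p\in\{0,1\}^s$. Denote the random members of $\mathcal K$ by $(p_j,y_j)$, for $1\le j<k$.

Obtain $p_j^+$, $p_j^-$ and $\bar p_j$ from $p_j$ by flipping, respectively, the first bit, the second bit, and both. A *truncation* of a vector is obtained by setting a final segment, possibly empty, to zero. With probability $1-O(k^2s^22^{-s})=1-o(1)$, the following hold.

(i) $d_H(p_i,p_j)\ge3$ for all $i\ne j$.

(ii) For all $i$ and $j$, every truncation of $\bar p_i$ is at distance at least $2$ from $p_j$.

For $i\ne j$, both follow from a union bound. For $i=j$, a truncation that keeps the first two bits differs from $p_j$ in both. The other truncations have at most one nonzero bit, so it suffices that all $|p_j|\ge3$. This too follows from a union bound.

Let $\Lambda=2^n+n+1$. Each index $j$ makes the following *offers* to $v=(p,y)$. Define $F(v)$ as the largest offer that $v$ receives.

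| Type | Condition | Value |
|---|---|---|
| $0$ | none | $-\lvert v\rvert$ |
| $1$ | $p$ is a truncation of $\bar p_j$ | $\Lambda-\lvert v\rvert$ |
| $2$ | $p=p_j$ and $\lvert y\rvert\equiv\lvert y_j\rvert\pmod 2$ | $1$ |
| $\pm$ | $p=p_j^\pm$ | $\frac12\pm(\operatorname{val}(y)-\operatorname{val}(y_j))$ |

*Every member of $\mathcal K$ has larger $F$ than all its neighbours.* The vector $0$ receives $\Lambda$, and every other vector receives less. The vector $(p_j,y_j)$ receives $1$. By (i), (ii) and the parity condition, its neighbours receive only offers of type $0$, or offers of type $\pm$ from $j$ with value $\frac12$.

*Every $v\notin\mathcal K$ has a neighbour with larger $F$.* Take an offer, from some $j$, that attains $F(v)$.

- If its type is $0$ or $1$, clear the last nonzero bit of $v$. The condition still holds, and the value rises by $1$.
- If its type is $2$, then $y\ne y_j$. So one of the neighbours $(p_j^\pm,y)$ receives at least $\frac32$.
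- If its type is $\pm$, its value is below $2^n$. The neighbour $(\bar p_j,y)$ receives more than $2^n$.

**Step 2: Penalties.** A *penalty* is a polynomial of degree at most two that is nonnegative on binary inputs. It *enforces* its zero set.

A sum of penalties enforces the intersection of their zero sets, and a square enforces a linear equation. The equations $z_1+z_2=2z_3+z_4$ and $z_1+z_2=1$ implement AND and NOT. Hence a Boolean circuit can be enforced with $O(1)$ variables per gate.

Let $q$ be a power of two with $\sqrt k\le q<2\sqrt k$, and write $[q]=\{1,\dots,q\}$. Two one-hot vectors $x,z\in\{0,1\}^q$ select a cell $(i,i')\in[q]^2$.

**Claim.** *For any $f:[q]^2\to\{0,\dots,q-1\}$, a penalty with $6q$ auxiliary variables enforces that $x$ and $z$ are one-hot and that $\log_2q$ output bits spell $f(i,i')$.*

First consider a gate $g=\mathbb 1[i'\ge\rho(i)]$, where $\rho:[q]\to[q+1]$ is arbitrary. The polynomial

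$$\sum_{i,i'}\max\{0,\ i'-\rho(i)+\tfrac12\}\,x_iz_{i'}-g\Big(\sum_{i'}i'z_{i'}-\sum_i\rho(i)x_i+\tfrac12\Big)$$

is nonnegative for one-hot $x,z$, and there it vanishes exactly when $g$ is correct. Adding a large multiple of $(|x|-1)^2+(|z|-1)^2$ makes it a penalty that also enforces one-hotness.

Now fix a row $i$ and put $f(i,0)=0$. For $i'=1,\dots,q$ in turn, choose $\sigma_{i'},\sigma'_{i'}\in[3q]$ with

$$\sigma_{i'}-\sigma'_{i'}=f(i,i')-f(i,i'-1),$$

in such a way that neither sequence repeats a value. This is possible because more than $2q$ pairs have the required difference, and earlier choices exclude fewer than $2q$ of them.

For $\sigma\in[3q]$, let $\rho_\sigma(i)$ be the position of $\sigma$ in the first sequence, or $q+1$ if it does not occur. Define $\rho'_\sigma(i)$ from the second sequence in the same way. The corresponding $6q$ gates satisfy

$$\sum_\sigma\sigma\,(g_\sigma-g'_\sigma)=f(i,i')$$

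by telescoping. One linear equation ties this sum to the output bits, which proves the Claim.

**Step 3: A quadratic form for $F$.** Assign an index $j(i,i')$ to each cell so that every index occurs. For large $n$, seven applications of the Claim retrieve the $s+1$ bits consisting of $p_j$ and the parity of $|y_j|$.

Add one-hot flags $\tau_0,\tau_1,\tau_2,\tau_+,\tau_-$ that select a type. A circuit with $O(n)$ gates enforces the condition of the selected type. Add also the variables $x_i^\pm=\tau_\pm x_i$, enforced as AND gates. The value of the selected offer is then

$$\begin{aligned}&-(\tau_0+\tau_1)|v|+\Lambda\tau_1+\tau_2+\tfrac12(\tau_++\tau_-)+(\tau_+-\tau_-)\operatorname{val}(y)\\&\qquad-\sum_{i,i'}\operatorname{val}(y_{j(i,i')})\,(x_i^+-x_i^-)\,z_{i'}.\end{aligned}$$

This expression is quadratic. Subtract from it a large multiple of the sum of all the penalties. Since type $0$ is always available, the constraints can be met for every $v$. We obtain a quadratic polynomial $Q$ with

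$$F(v)=\max_{\xi\in\{0,1\}^{m}}Q(v,\xi),\qquad m=O(n+q)=O(\sqrt k).$$

**Step 4: The network.** Write $u=(v,\xi)$ and $Q(u)=Q(0)+\sum_iu_i\lambda_i(u)$, with each $\lambda_i$ affine. Take $\xi$ as layer 2, and take a vector $c\in\{0,1\}^{n+m}$ as layer 1. Define

$$-E=\gamma\Big[\sum_ic_i\lambda_i(u)-\Lambda'\,d_H(c,u)\Big].$$

All interactions join $c$ to $u$, so this is the energy of a two-layer RBM. For large $\Lambda'$, the bracket is maximized over $c$ at $c=u$. Therefore

$$\lim_{\gamma\to\infty}\frac1\gamma\ln\sum_{c,\xi}e^{-E(v,c,\xi)}=F(v)-Q(0).$$

For large finite $\gamma$, the marginal satisfies all of the finitely many strict inequalities established in Step 1. Hence $\mathcal M(\theta)=\mathcal K$. ∎
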